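\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\oE}{\overline{\mathbb{E}}}
\newcommand{\oP}{\overline{\mathbb{P}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\us}{{\underline{s}}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\begin{center}
{\Large \textbf{A Multilevel Particle Filter for Elliptic Diffusions Observed in
Continuous Time, with Cost Polynomial in the Horizon}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
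\end{center}

\begin{abstract}
We study the numerical filtering of a $d$-dimensional diffusion that is observed in
continuous time. Jasra, Yu and Heng gave a multilevel particle filter with mean square
error $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-3})$, and left the
dependence on the time horizon $T$ open. We construct a multilevel particle filter with
mean square error $\mathcal{O}(\epsilon^2)$ at each of the times $1,\dots,T$, for a total
cost of $\mathcal{O}(T^{d+3}\epsilon^{-2})$ up to powers of $\log(T/\epsilon)$. We assume
Lipschitz coefficients, a bounded drift, a bounded and uniformly elliptic diffusion
matrix, bounded Lipschitz test functions and data generated by the model. The observation
function may be unbounded, and neither ergodicity nor filter stability is required. We
also prove that, in the worst case over this class, any algorithm needs order $T^d$
evaluations of the observation function, up to logarithms, to reach a small fixed error.
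\end{abstract}

\section{Introduction}

In continuous-time non-linear filtering, a diffusion (the signal) is seen only through a
noisy trajectory, and one seeks its conditional law given the trajectory so far; see
\cite{bain}. This law is rarely explicit. A standard remedy is to discretize the
likelihood in time \cite{picard}, to replace the signal by its Euler scheme and to run a
particle filter \cite{delmoral}. A filter is meant to run for a long time, so its cost
matters both as a function of the accuracy $\epsilon$ and of the horizon $T$.

Multilevel Monte Carlo \cite{giles,heinrich} lowers the cost of discretization by
estimating differences between coupled approximations. It was combined with particle
filters in \cite{mlpf}. Jasra, Yu and Heng \cite[Theorem 4.1]{jyh} applied that method to
continuous-time observations. For bounded Lipschitz coefficients and a uniformly elliptic
signal, they obtain a mean square error (MSE) of $\mathcal{O}(\epsilon^2)$ at cost
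$\mathcal{O}(\epsilon^{-3})$. Their induction loses a constant factor in each unit of
time, and they single out the dependence on time as an important issue that they do not
treat \cite[Remark 4.2]{jyh}.

For discrete-time observations and a fixed horizon, the cost
$\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$ has since been reached with antithetic
couplings and smoother coefficients \cite{anti}, and with entropic transport \cite{eot}.
At a fixed horizon one can also dispense with resampling and take a ratio of two
multilevel estimates, as in \cite{sst}, but the variance of the weights then typically
grows exponentially in $T$. Results for long horizons rest on assumptions that make the
filter forget its past, such as mixing \cite{delmoral}, drift conditions \cite{whiteley}
or confining likelihoods \cite{dg}. Under drift conditions, \cite{clt} bounds the
asymptotic variance of certain coupled particle filters uniformly in time. The hypotheses
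of \cite{jyh} imply none of these conditions: they allow a transient signal, and an
observation function that vanishes on arbitrarily large regions.

In this article we show that the hypotheses of \cite{jyh} already give a cost polynomial
in $T$, provided that the data come from the model, and we also drop the boundedness of
the observation function. For bounded Lipschitz test functions, a new multilevel particle
filter has MSE $\mathcal{O}(\epsilon^2)$ at each time $1,\dots,T$, for a total cost of
$\mathcal{O}(VT^3\epsilon^{-2})$ up to logarithms. Here $V$ is the volume of a credible
region for the signal, which is at most of order $T^d$, again up to logarithms. We then
show that, in the worst case over the same class, every algorithm needs $T^{d-o(1)}$
evaluations of the observation function to reach a small fixed error. The optimal
exponent of $T$ therefore lies between $d$ and $d+3$; we do not determine it exactly.

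The algorithm combines two existing devices. One is the spring coupling with a change of
measure of Fang and Giles \cite{fang}, which was tested numerically within particle
filters in \cite{ballesio}. The other is to resample the two levels together and to
correct by a weight accumulated along the path, as in \cite{jklz}. Path-weight methods are
set aside for filtering in \cite{ballesio} because ancestral lines degenerate. Our
analysis shows that this degeneracy costs only a polynomial factor. The reason is that the
likelihood of all future data, maximized over starting points in a unit cube, has an
expectation that is bounded independently of the horizon.

Section \ref{sec:problem} sets out the problem and Section \ref{sec:method} describes the
algorithm. The main results are in Section \ref{sec:theory}, and Section
\ref{sec:examples} evaluates the bound for some classes of models. The technical proofs
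are collected in the appendix.

\section{Problem}\label{sec:problem}

We fix notation, introduce the model and its discretizations, and state the multilevel
identity.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean or Frobenius norm, or the cardinality of a set, and
$x^*$ for the transpose. The supremum norm and the Lipschitz constant of $\varphi$ are
$\|\varphi\|$ and $\|\varphi\|_{\Lip}$. The $\mathbb{L}_r$-norm of a random variable is
$\|\cdot\|_r$. For a measure $\mu$ we put $\mu(f)=\int f\,d\mu$. For $x\in\mathbb{R}^d$,
$\lfloor x\rfloor\in\mathbb{Z}^d$ is the vector of integer parts. For $l\in\mathbb{N}_0$
let $\Delta_l=2^{-l}$ and $\lfloor s\rfloor_l=\Delta_l\lfloor s/\Delta_l\rfloor$, and set
$\lfloor s\rfloor_\infty=s$.

\subsection{Model}

Fix $T\in\mathbb{N}$. Under $\PP$, the signal $X_t\in\mathbb{R}^d$ and the observation
$Y_t\in\mathbb{R}^{d_y}$ satisfy
\[
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad dY_t=h(X_t)dt+dB_t,\qquad X_0=x_*,\quad Y_0=0,
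\]
with independent standard Brownian motions $W$ and $B$. We use one assumption.
\begin{itemize}
\item[(\textbf{D})] The functions $b$, $\sigma$ and $h$ are Lipschitz, $b$ and $\sigma$
are bounded, and $\sigma\sigma^*\geq\lambda^2I$ for some $\lambda>0$.
\end{itemize}
This is (D1) of \cite{jyh} without the boundedness of $h$. The \emph{model constants} are
$d$, $d_y$, $\lambda$, $\|b\|$, $\|\sigma\|$ and the three Lipschitz constants. Replacing
$\sigma$ by $(\sigma\sigma^*)^{1/2}$ preserves the law of $(X,Y)$. It also preserves (D),
because the square root is Lipschitz on the symmetric matrices that dominate $\lambda^2I$.
We therefore take $\sigma$ to be symmetric, with $\sigma\geq\lambda I$.

Let $\Y_t=\sigma(Y_s:s\leq t)$. The goal is to compute the filter
$\eta_t(\varphi)=\E[\varphi(X_t)|\Y_t]$, recursively for $t=1,\dots,T$.

\subsection{Discretized Model}

Let $\oP$ be the reference measure, under which $W$ and $Y$ are independent Brownian
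motions. For $l\in\mathbb{N}_0\cup\{\infty\}$, the \emph{level $l$ scheme driven by $W$}
is
\[
dX_s^l=b(X^l_{\lfloor s\rfloor_l})ds+\sigma(X^l_{\lfloor s\rfloor_l})dW_s,
\]
started at $x_*$ unless stated otherwise. For a path $x$, set
\[
Z^l_{u,t}(x)=\exp\Big\{\int_u^th(x_{\lfloor s\rfloor_l})^*dY_s
-\frac12\int_u^t|h(x_{\lfloor s\rfloor_l})|^2ds\Big\},\qquad Z^l_t=Z^l_{0,t}.
\]
For finite $l$ and grid times $u,t$, these integrals are finite sums. The level $l$ filter
is
\[
\eta_t^l(\varphi)=\frac{\gamma_t^l(\varphi)}{\gamma_t^l(1)},\qquad
\gamma_t^l(\varphi)=\oE[\varphi(X_t^l)Z_t^l(X^l)|\Y_t].
\]
The Kallianpur--Striebel formula \cite{bain} states that $\eta_t^\infty=\eta_t$.

\subsection{Multilevel Estimation}

For levels $l_0\leq L$ we will estimate each term of
\begin{equation}\label{eq:ml}
\eta_t^L(\varphi)=\sum_{l=l_0}^L\delta_t^l,\qquad
\delta_t^{l_0}=\eta_t^{l_0}(\varphi),\qquad
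\delta_t^l=[\eta_t^l-\eta_t^{l-1}](\varphi)\quad(l>l_0).
\end{equation}
The method has two tuning parameters: a constant $A\geq1$, and a number $q\geq2d+2$ which
will be of order $\log(T/\epsilon)$. We set
\begin{equation}\label{eq:param}
\kappa_l=A^2q^2(T\Delta_l)^{1/2},\qquad l_0=\min\{l:\kappa_l\leq1\},\qquad
\tau=2^{-\lceil\log_2q\rceil}.
\end{equation}
Then $l_0\geq1$, $\kappa_{l_0}^2>1/2$ and $\Delta_{l_0}\leq1/(2q)<\tau\leq1/q$. The number
$\kappa_l$ will bound the discrepancy between level $l$ and the finer levels, and $\tau$
is the time between resampling steps.

\section{Methodology}\label{sec:method}

We first couple two levels of the signal. We then run a particle filter on the coupled
process, and finally assemble the multilevel estimator.

\subsection{Spring Coupling}\label{sec:spring}

Let $k\in\mathbb{N}$, $m\in\{k,k+1,\infty\}$ and $K>0$, and write
$\us=\lfloor s\rfloor_k$. In the \emph{$(m,k)$-coupling}, $X$ is the level $m$ scheme
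driven by $W$, and $X'$ is the level $k$ scheme driven by
\[
W_t'=W_t+K\int_0^tD_{\us}\,ds,\qquad D=X-X'.
\]
This defines $X'$ one grid step at a time. Unless stated otherwise, $K=Aq$ and both
schemes start at $x_*$. The extra drift pulls $X'$ towards $X$, as in \cite{fang}. It is
compensated by the weight
\[
\rho_t=R_t\,\frac{Z_t^k(X')}{Z_t^m(X)},\qquad
R_t=\exp\Big\{-K\int_0^tD_{\us}^*dW_s-\frac{K^2}2\int_0^t|D_{\us}|^2ds\Big\}.
\]
The integrand in $R$ is fixed at the start of each grid step, so $R$ is a
$\oP$-martingale. Put $\Xi_t=(X_t,X_t',\rho_t)$ and
\[
\pi_t^{m,k}(f)=\oE[f(\Xi_t)Z_t^m(X)|\Y_t]/\gamma_t^m(1).
\]
Denote the coordinates of the triple by $(x,x',\rho)$. Girsanov's theorem gives
\begin{equation}\label{eq:marg}
\eta_t^m(\varphi)=\pi_t^{m,k}(\varphi(x)),\qquad
\eta_t^k(\varphi)=\frac{\pi_t^{m,k}(\rho\,\varphi(x'))}{\pi_t^{m,k}(\rho)}.
\end{equation}

\subsection{Coupled Particle Filter}

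At a level $l>l_0$ we use the $(l,l-1)$-coupling. At level $l_0$ we use the
$(l_0,l_0)$-coupling, in which $X'=X$ and $\rho=1$. In both cases we abbreviate
$\pi_t^{m,k}$ to $\pi_t^l$, and approximate it by Algorithm \ref{alg}. The selection
weights involve the fine path only. The two members of a pair are never separated, and
$\rho$ is inherited at resampling without being reset.

\begin{algorithm}[h]
\begin{enumerate}
\item Place $N$ particles at $(x_*,x_*,1)$.
\item For $p=1,\dots,T/\tau$:
\begin{enumerate}
\item Move each triple over $[(p-1)\tau,p\tau]$ as in Section \ref{sec:spring}, with
independent Brownian increments. Let $X^i$ be the fine path of particle $i$, and $\Xi^i$
its final triple.
\item Set $G^i=Z^l_{(p-1)\tau,p\tau}(X^i)$ and
$\pi^{l,N}_{p\tau}(f)=\sum_iG^if(\Xi^i)/\sum_iG^i$.
\item Replace the particles by $N$ independent draws from $\pi^{l,N}_{p\tau}$.
\end{enumerate}
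\end{enumerate}
\caption{Coupled Particle Filter at Level $l$.}\label{alg}
\end{algorithm}

\subsection{Multilevel Particle Filter}

The rare pairs whose coupling has failed are neutralized when the estimate is formed. For
$k\geq l_0$ let
\[
\mathsf{B}_k=\{(x,x',\rho):|x-x'|+|\log\rho|>\kappa_k\},\qquad
(\tilde x,\tilde\rho)=
\begin{cases}(x',\rho)&\text{off }\mathsf{B}_k,\\(x,1)&\text{on }\mathsf{B}_k.\end{cases}
\]
For a probability measure $\pi$ on triples, define
\[
H_k(\pi)=\pi(\varphi(x))-\frac{\pi(\tilde\rho\,\varphi(\tilde x))}{\pi(\tilde\rho)}.
\]
Run Algorithm \ref{alg} with $N_l$ particles for each $l\in\{l_0,\dots,L\}$. Our estimator
is
\begin{equation}\label{eq:est}
\eta_t^{L,ML}(\varphi)=\sum_{l=l_0}^L\hat\delta_t^l,\qquad
\hat\delta_t^{l_0}=\pi_t^{l_0,N_{l_0}}(\varphi(x)),\qquad
\hat\delta_t^l=H_{l-1}(\pi_t^{l,N_l})\quad(l>l_0).
\end{equation}
Once $T$ has been chosen, the method is recursive in time. We charge unit cost for an
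arithmetic operation, a random number, and an evaluation of a coefficient (with $\sigma$
in symmetric form), of $\varphi$ or of an elementary function. Multinomial resampling
takes $\mathcal{O}(N)$ operations, so all $T$ estimates together cost
$\mathcal{O}(T\sum_lN_l\Delta_l^{-1})$.

\section{Theoretical Results}\label{sec:theory}

Below, $\E$ averages over the algorithm and over data generated under $\PP$. The bound
involves the size of a credible region for the signal. Let $V=V(T,q)$ be the least integer
with the following property: for each $s\in[0,T]$ there is a set
$\mathsf{S}_s\subset\mathbb{Z}^d$, depending measurably on $(Y_u)_{u\leq s}$, such that
\begin{equation}\label{eq:V}
|\mathsf{S}_s|\leq V,\qquad\PP(\lfloor X_s\rfloor\notin\mathsf{S}_s)\leq e^{-q}.
\end{equation}
The algorithm does not use these sets. By the exponential martingale inequality
\eqref{eq:expmart}, $|X_s-x_*|\leq\|b\|T+C\sqrt{Tq}$ with probability at least $1-e^{-q}$.
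Hence (D) alone gives
\begin{equation}\label{eq:Vbound}
V\leq C(T+q)^d,
\end{equation}
where $C$ depends only on the model constants.

\begin{theorem}\label{thm:main}
Assume (D). There is an $A_0$, depending only on the model constants, such that for each
$A\geq A_0$ there is a $C<\infty$, depending only on $A$ and the model constants, with the
following property. For all $T\in\mathbb{N}$, $q\geq2d+2$, $L\geq l_0$,
$N_{l_0},\dots,N_L\in\mathbb{N}$ and bounded Lipschitz $\varphi$,
\begin{multline*}
\max_{t\in\{1,\dots,T\}}\E\big[(\eta_t^{L,ML}(\varphi)-\eta_t(\varphi))^2\big]\\
\leq C(\|\varphi\|+\|\varphi\|_{\Lip})^2
\Bigg(q^5T^2V\bigg(\sum_{l=l_0}^L\frac{\Delta_l^{1/2}}{N_l^{1/2}}\bigg)^2
+q^4T\Delta_L+L^2qTe^{-q}\Bigg).
\end{multline*}
\end{theorem}

\begin{proof}
The error is linear in $\varphi$, so let $\|\varphi\|+\|\varphi\|_{\Lip}\leq1$. By
\eqref{eq:ml}, \eqref{eq:est} and Minkowski's inequality, its $\mathbb{L}_2(\PP)$-norm is
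at most
\[
\sum_{l=l_0}^L\|\hat\delta_t^l-\delta_t^l\|_2+\|[\eta_t^L-\eta_t](\varphi)\|_2.
\]
Proposition \ref{prop:levels} in the appendix bounds this by
\begin{equation}\label{eq:rmse}
C\Big((qTV)^{1/2}\sum_{l=l_0}^L\frac{\kappa_l}{N_l^{1/2}}+\kappa_L
+L(qTe^{-q})^{1/2}\Big).
\end{equation}
Square, and substitute \eqref{eq:param}.
\end{proof}

\begin{cor}\label{cor:cost}
In the setting of Theorem \ref{thm:main}, let $\epsilon\in(0,1)$,
$q=2d+2+4\log(T/\epsilon)$ and $\bar V\geq V$. Choose
\[
L=\min\{l:\kappa_l\leq\epsilon\},\qquad
N_l=\lceil q^3T\bar V\kappa_l^2\epsilon^{-2}\rceil.
\]
Then the MSE at each $t\in\{1,\dots,T\}$ is at most
$C(\|\varphi\|+\|\varphi\|_{\Lip})^2\epsilon^2$, and the total cost is at most
$Cq^8\bar VT^3\epsilon^{-2}$. With $\bar V$ taken from \eqref{eq:Vbound}, the cost is at
most
\[
C\,T^{d+3}\epsilon^{-2}\big(1+\log(T/\epsilon)\big)^{d+8}.
\]
\end{cor}

\begin{proof}
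We have $\kappa_L^2>\epsilon^2/2$, so $L\leq Cq$. The first two terms of \eqref{eq:rmse}
are therefore at most $C\epsilon$. For the third,
$L^2qTe^{-q}\leq CTe^{-q/2}\leq C\epsilon^2$. Rounding up at most doubles $N_l$, so
$N_l\Delta_l^{-1}\leq2A^4q^7T^2\bar V\epsilon^{-2}$. Sum over the levels and multiply by
$T$.
\end{proof}

\begin{rem}
Apart from powers of $q$ and $T$, the variance term $\Delta_l^{1/2}/N_l$ of
\cite[Theorem 4.1]{jyh} has become $\Delta_l/N_l$. This lowers the exponent of
$\epsilon^{-1}$ from three to two. Our theorem concerns the estimator \eqref{eq:est}, and
makes no claim about the maximally coupled algorithm of \cite{jyh}.
\end{rem}

\begin{rem}
The polynomial dependence on $T$ is proved under $\PP$, whereas \cite[Theorem 4.1]{jyh} is
stated under $\oP$ with $T$ fixed and $h$ bounded. The exponent of $\epsilon$ improves in
that setting too. There $d\oP/d\PP$ has moments of all orders, and our error is bounded by
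a constant, by Lemma \ref{lem:H} and $\sum_{l\geq l_0}\kappa_l\leq4$. H\"older's
inequality turns Corollary \ref{cor:cost} into a $\oP$-MSE of $\mathcal{O}(\epsilon^2)$ at
cost $\mathcal{O}(\epsilon^{-2-\delta})$, for any $\delta>0$.
\end{rem}

The next result shows that the degree of the polynomial must grow with $d$, whatever method
is used. Let $\mathrm{cl}(u)=\max\{-1,\min\{1,u\}\}$.

\begin{theorem}\label{thm:lower}
Let $d\geq1$, $d_y=1$, $\sigma=I$, $x_*=0$ and $\varphi(x)=\mathrm{cl}(x^{(1)})$. There
are $c>0$ and $T_0$, depending only on $d$, such that for each integer $T\geq T_0$ there
is a drift $b$, with $1$-Lipschitz components bounded by $1$, for which the following
holds. Consider any randomized algorithm that is given $b$ and the whole path
$(Y_s)_{s\leq T}$, and that accesses $h$ only through its values at adaptively chosen
points, at most $(T/(\log T)^{10})^d$ of them on every input. Then there is an $h$ with
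$\|h\|\leq1$ and $\|h\|_{\Lip}\leq2$ for which the output $\hat\eta$ satisfies
$\E[(\hat\eta-\eta_T(\varphi))^2]\geq c$.
\end{theorem}

The proof is in Section \ref{app:lower}. The difficult models depend on $T$, but they
satisfy (D1) of \cite{jyh}, and hence (D), with constants that do not. In particular, when
$d\geq2$, no method with bounded cost per unit time can keep the MSE below $c$ uniformly
over time and over this class.

\section{Examples}\label{sec:examples}

We report no simulations. We instead record three cases, all under (D), in which $V$ is
smaller than \eqref{eq:Vbound}. Costs are stated up to logarithms, and constants may now
depend on the additional hypothesis.

\textbf{Driftless signals.} If $b=0$, the argument for \eqref{eq:Vbound} gives
$V\leq C(Tq)^{d/2}$. The cost is $T^{d/2+3}\epsilon^{-2}$.

\textbf{Confined signals.} If $\sup_s\E[e^{c|X_s|}]<\infty$ for some $c>0$, Markov's
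inequality gives $V\leq Cq^d$. The cost is $T^3\epsilon^{-2}$.

\textbf{Informative observations.} Suppose that $|h(x)-h(x')|\geq c|x-x'|$ for some $c>0$.
For $s\geq1$, \eqref{eq:expmart} shows that $|Y_s-Y_{s-1}-h(X_s)|\leq C\sqrt q$ with
probability at least $1-e^{-q}$. This confines $X_s$ to a set of diameter $C\sqrt q$
determined by the data. For $s<1$, a ball about $x_*$ does the same. Thus $V\leq Cq^{d/2}$
and the cost is $T^3\epsilon^{-2}$, even for a transient signal. This case includes the
Langevin example of \cite[Section 5]{jyh}, where $h(x)=x$, which lies outside the theory
of that article.

\appendix

\section{Proofs}

\subsection{Objective and Structure}

Theorem \ref{thm:main} requires only Proposition \ref{prop:levels}. It is deduced in
Section \ref{app:cpf} from the two sections that follow. Section \ref{app:nlf} concerns
the spring coupling and involves no particles. Section \ref{app:pf} uses it to bound the
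error of Algorithm \ref{alg}. The logical order is thus \ref{app:nlf}, \ref{app:pf},
\ref{app:cpf}. Section \ref{app:lower} proves Theorem \ref{thm:lower} and can be read on
its own. No result of \cite{jyh} is used.

\subsection{Some Notations}

The constant $C$ may change between occurrences, and depends only on $A$ and the model
constants. In Sections \ref{app:cpf}--\ref{app:pf} we assume (D),
$\|\varphi\|+\|\varphi\|_{\Lip}\leq1$ and $A\geq A_0$, where $A_0$ is fixed in Lemmata
\ref{lem:spring} and \ref{lem:close}.

Under $\oP$, the random numbers of the algorithm are independent of $(W,Y)$. Define $\PP^l$
by $d\PP^l=Z_T^l(X^l)\,d\oP$, so that $\PP^\infty=\PP$. If $\Psi\geq0$ is a function of
the random numbers and the data up to time $t$, then
\begin{equation}\label{eq:density}
\E^l[\Psi]=\oE[\gamma_t^l(1)\Psi].
\end{equation}

For an $(m,k)$-coupling with arbitrary $K$ and starting points, let
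$d\Q=Z_T^m(X)\,d\oP$ and $d\Q'=\rho_T\,d\Q$. These are probability measures, because each
$Z$ has conditional mean one given $W$, and $\oE[R_T]=1$. By Girsanov's theorem,
\[
\mathbf{W}=\Big(W,\;Y-\int_0^\cdot h(X_{\lfloor s\rfloor_m})ds\Big),\qquad
\mathbf{W}'=\Big(W',\;Y-\int_0^\cdot h(X'_{\us})ds\Big)
\]
are Brownian motions under $\Q$ and $\Q'$ respectively. When both schemes start at $x_*$,
we have $\Q=\PP^m$, and $(X',Y)$ has under $\Q'$ the law of $(X^k,Y)$ under $\PP^k$. The
density process of $\Q'$ with respect to $\Q$ is $\rho$. With
$\theta_s=(-KD_{\us},\,h(X'_{\us})-h(X_{\lfloor s\rfloor_m}))$, it satisfies
\begin{equation}\label{eq:logrho}
\log\rho_t=\int_0^t\theta_s^*d\mathbf{W}_s-\frac12\int_0^t|\theta_s|^2ds
=\int_0^t\theta_s^*d\mathbf{W}'_s+\frac12\int_0^t|\theta_s|^2ds.
\end{equation}

We use three classical facts. The first is Zakai's moment inequality \cite{zakai}: for
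$r\geq2$ and a progressively measurable $\Gamma$,
\begin{equation}\label{eq:zakai}
\Big\|\int_u^t\Gamma_sdW_s\Big\|_r^2\leq r\int_u^t\|\Gamma_s\|_r^2\,ds.
\end{equation}
The second is that a real continuous martingale $M$ with $M_0=0$ and
$\langle M\rangle_t\leq v$ satisfies
\begin{equation}\label{eq:expmart}
\PP\big(\textstyle\sup_{s\leq t}|M_s|\geq u\big)\leq2e^{-u^2/(2v)}.
\end{equation}
The third is Kolmogorov's criterion \cite[Theorem I.2.1]{ry}. If a continuous random field
$\xi$ on a unit cube of $\mathbb{R}^d$ satisfies
$\|\xi(x)-\xi(x')\|_{d+1}\leq c|x-x'|$, then
$\|\sup_{x,x'}|\xi(x)-\xi(x')|\|_{d+1}\leq C_dc$.

\subsection{Results for the Coupled Particle Filter}\label{app:cpf}

\begin{lem}\label{lem:H}
Let $k\geq l_0$. There are functions $f_0,\dots,f_3$ of the triple, bounded by $2$, such
that for all probability measures $\pi,\pi'$
\[
|H_k(\pi)|\leq C\kappa_k,\qquad
|H_k(\pi)-H_k(\pi')|\leq C\kappa_k\sum_{i=0}^3|\pi(f_i)-\pi'(f_i)|.
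\]
Moreover, for $m\in\{k+1,\infty\}$ and $t\leq T$,
\begin{equation}\label{eq:trunc}
\E^m\big[\big(H_k(\pi_t^{m,k})-[\eta_t^m-\eta_t^k](\varphi)\big)^2\big]\leq Ce^{-q}.
\end{equation}
\end{lem}

\begin{proof}
Take $f_0=\varphi(\tilde x)$, $f_1=(\varphi(x)-\varphi(\tilde x))/\kappa_k$,
$f_2=(\tilde\rho-1)/\kappa_k$ and $f_3=f_0f_2$. They are bounded by $2$ because
$\kappa_k\leq1$. We have
\[
H_k(\pi)=\kappa_k\Big(\pi(f_1)+\frac{\pi(f_0)\pi(f_2)-\pi(f_3)}{1+\kappa_k\pi(f_2)}\Big),
\]
and the denominator equals $\pi(\tilde\rho)\geq1/e$. The first two claims follow.

Now let $\pi=\pi_t^{m,k}$ and $\bar\varphi=\varphi-\eta_t^k(\varphi)$. By \eqref{eq:marg},
$\pi(\rho\,\bar\varphi(x'))=0$. The difference in \eqref{eq:trunc} is at most $2$ in
absolute value, and that absolute value equals
\[
\frac{|\pi(\tilde\rho\,\bar\varphi(\tilde x)-\rho\,\bar\varphi(x'))|}{\pi(\tilde\rho)}
\leq2e\,\pi\big((1+\rho)\I_{\mathsf{B}_k}\big),
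\]
since the integrand vanishes off $\mathsf{B}_k$. The $\PP^m$-expectation of the right side
is $2e\{\Q(\Xi_t\in\mathsf{B}_k)+\Q'(\Xi_t\in\mathsf{B}_k)\}$. Lemma \ref{lem:close}
bounds it by $Ce^{-q}$.
\end{proof}

\begin{prop}\label{prop:levels}
For $l\geq l_0$ and $t\in\{1,\dots,T\}$,
\[
\E[(\hat\delta_t^l-\delta_t^l)^2]\leq CqT\Big(\frac{V\kappa_l^2}{N_l}+e^{-q}\Big),\qquad
\E\big[[\eta_t^l-\eta_t](\varphi)^2\big]\leq C(\kappa_l^2+e^{-q}).
\]
\end{prop}

\begin{proof}
We first prove the left inequality with $\E^l$ in place of $\E$. For $l=l_0$ it follows
from Proposition \ref{prop:pf}, as $\kappa_{l_0}^2>1/2$. For $l>l_0$, write
\[
\hat\delta_t^l-\delta_t^l=\{H_{l-1}(\pi_t^{l,N_l})-H_{l-1}(\pi_t^l)\}
+\{H_{l-1}(\pi_t^l)-\delta_t^l\}.
\]
For the first bracket, use Lemma \ref{lem:H} and apply Proposition \ref{prop:pf} to
$f_0,\dots,f_3$, noting that $\kappa_{l-1}^2=2\kappa_l^2\leq1$. For the second, use
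\eqref{eq:trunc}. To pass from $\E^l$ to $\E$, apply Lemma \ref{lem:transfer} with
$\Psi=(\hat\delta_t^l-\delta_t^l)^2/16$.

The right inequality follows from \eqref{eq:trunc} with $(m,k)=(\infty,l)$ and from
$|H_l|\leq C\kappa_l$.
\end{proof}

\subsection{Results for the Non-Linear Filter}\label{app:nlf}

The first lemma adapts the spring estimate of \cite{fang} to multiplicative noise. It
holds under both measures and is explicit in the order of the moment.

\begin{lem}\label{lem:spring}
There are $A_0,C_0\geq1$, depending only on the model constants, such that the following
holds. Let $A\geq A_0$, $r\geq2$ and $A^2r\Delta_k\leq1$. Consider an $(m,k)$-coupling
with $K=Ar$ and any deterministic starting points. Put $\varepsilon=(r\Delta_k)^{1/2}$ if
$m>k$, and $\varepsilon=0$ if $m=k$. Then, under both $\Q$ and $\Q'$, for all $s\leq T$,
\[
\|D_s\|_r\leq e^{-s}|D_0|+\varepsilon,\qquad
\|\theta_s\|_r\leq C_0K(e^{-s}|D_0|+\varepsilon).
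\]
\end{lem}

\begin{proof}
In this proof $C$ does not depend on $A$. Let
$\beta_s=b(X_{\lfloor s\rfloor_m})-b(X'_{\us})$ and
$\Gamma_s=\sigma(X_{\lfloor s\rfloor_m})-\sigma(X'_{\us})$. Then
\begin{equation}\label{eq:D}
dD_s=(-K\Sigma_sD_{\us}+\beta_s)ds+\Gamma_sd\widehat W_s,
\end{equation}
where $(\Sigma_s,\widehat W)=(\sigma(X'_{\us}),W)$ under $\Q$, and
$(\Sigma_s,\widehat W)=(\sigma(X_{\lfloor s\rfloor_m}),W')$ under $\Q'$. In both cases
$\widehat W$ is a Brownian motion and $\lambda I\leq\Sigma_s\leq CI$. Since $\beta$ and
$\Gamma$ are bounded, induction over the grid steps shows that $\sup_{s\leq T}|D_s|$ has
moments of all orders. Set $y(s)=\|D_s\|_r$, and note that $K\Delta_k\leq1/A$ and
$(r\Delta_k)^{1/2}\leq1/A$.

If $m=k$, then $X_{\lfloor s\rfloor_m}=X_{\us}$. Otherwise \eqref{eq:zakai} gives
$\|X_{\lfloor s\rfloor_m}-X_{\us}\|_r\leq C(\varepsilon+K\Delta_k\,y(\us))$, where the
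last term is needed only under $\Q'$. In either case,
\begin{equation}\label{eq:coef}
\|X_{\lfloor s\rfloor_m}-X'_{\us}\|_r+\|\beta_s\|_r+\|\Gamma_s\|_r
\leq C(y(\us)+\varepsilon).
\end{equation}
Integrating \eqref{eq:D} from $\us$ to $s$ and using \eqref{eq:zakai} again,
\begin{equation}\label{eq:incr}
\|D_s-D_{\us}\|_r\leq CA^{-1}(y(\us)+\varepsilon).
\end{equation}
Once $CA^{-1}\leq1/2$, this implies $y(\us)+\varepsilon\leq2(y(s)+\varepsilon)$.

Apply It\^o's formula to $|D_s|^r$, and then H\"older's inequality. For almost every $s$,
\begin{align*}
\frac1r\frac{d}{ds}y^r
&\leq-\lambda Ky^r+y^{r-1}\big(CK\|D_s-D_{\us}\|_r+\|\beta_s\|_r\big)
+\frac r2y^{r-2}\|\Gamma_s\|_r^2\\
&\leq y^{r-2}\big(-\lambda Ar\,y^2+Cr(y^2+\varepsilon^2)\big).
\end{align*}
The second line uses \eqref{eq:coef}, \eqref{eq:incr} and $K/A=r$. Take $A_0$ so large
that $\lambda A_0\geq\max\{2C,1\}$. On any interval where $y>\varepsilon$, we then have
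$(y^2)'\leq-\lambda Ar(y^2-\varepsilon^2)\leq-2(y^2-\varepsilon^2)$. As $y$ is continuous,
$y(s)^2\leq\varepsilon^2+e^{-2s}|D_0|^2$. This is the first bound, and the second follows
from it and \eqref{eq:coef}.
\end{proof}

\begin{lem}\label{lem:close}
Enlarge $A_0$ so that $A_0\geq3eC_0$. For $k\geq l_0$, $m\in\{k+1,\infty\}$ and
$t\in[0,T]$, the event $\{\Xi_t\in\mathsf{B}_k\}$ has probability at most $3e^{-q}$ under
both $\Q$ and $\Q'$.
\end{lem}

\begin{proof}
Since $A^2q\Delta_k\leq\kappa_k^2\leq1$, Lemma \ref{lem:spring} applies with $r=q$ and
$D_0=0$. It gives $\|\theta_s\|_q\leq C_0Aq^{3/2}\Delta_k^{1/2}$. Put $v=C_0\kappa_k/A$.
Under either measure, consider $D_t$, the corresponding stochastic integral in
\eqref{eq:logrho}, and $(\int_0^t|\theta_s|^2ds)^{1/2}$. By Lemma \ref{lem:spring},
\eqref{eq:zakai} and Minkowski's inequality, each has $\mathbb{L}_q$-norm at most $v$. By
Markov's inequality, all three are at most $ev\leq1/3$ in modulus, outside an event of
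probability $3e^{-q}$. In that case
$|D_t|+|\log\rho_t|\leq2ev+(ev)^2/2\leq3ev\leq\kappa_k$.
\end{proof}

Let $\mathsf{S}_s^+=\mathsf{S}_s+\{-1,0,1\}^d$, with $\mathsf{S}_s$ as in \eqref{eq:V}. It
has at most $3^dV$ elements.

\begin{lem}\label{lem:transfer}
Let $l\geq l_0$ and $s\leq T$, and let $\Psi\in[0,1]$ be a function of the data and of the
random numbers of the algorithm. Then
\[
\E[\Psi]\leq e\,\E^l[\Psi]+3e^{-q},\qquad
\PP^l(\lfloor X_s^l\rfloor\notin\mathsf{S}_s^+)\leq(e+3)e^{-q}.
\]
\end{lem}

\begin{proof}
Use the $(\infty,l)$-coupling, for which $\Q=\PP$. Off $\mathsf{B}_l$ we have
$1/e\leq\rho\leq e$ and $|x-x'|\leq1$. Lemma \ref{lem:close} gives
$\E[\Psi]\leq e\,\E[\rho_T\Psi]+3e^{-q}$, and $\E[\rho_T\Psi]=\E^l[\Psi]$. It also gives
\[
\Q'(\lfloor X'_s\rfloor\notin\mathsf{S}_s^+)
\leq\Q'(\lfloor X_s\rfloor\notin\mathsf{S}_s,\ \rho_s\leq e)+3e^{-q}
\leq e\,\PP(\lfloor X_s\rfloor\notin\mathsf{S}_s)+3e^{-q}.\qedhere
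\]
\end{proof}

The next lemma takes the place of filter stability. Applying a continuity criterion to a
root of the likelihood is a device of Ibragimov and Has'minskii \cite{ih}.

\begin{lem}\label{lem:sup}
Let $l\geq l_0$ be finite, and let $t\leq T$ be a multiple of $\Delta_l$. Let
$g(x)=\oE[Z_t^l(X^l)|\Y_T]$, where the scheme starts at $x$. Then, for every unit cube
$\mathsf{C}$,
\[
\oE\Big[\sup_{x\in\mathsf{C}}g(x)\Big]\leq C.
\]
\end{lem}

\begin{proof}
A grid step with data increment $u$ contributes a factor of at most
$e^{|u|^2/(2\Delta_l)}$ to $Z_t^l$. So for fixed data $Z_t^l$ is bounded, and $g$ is
continuous by dominated convergence.

Let $r=d+1$ and $x,x'\in\mathsf{C}$. Use the $(l,l)$-coupling started at $(x,x')$, with
$K=2Ar$. As $2r\leq q$, Lemma \ref{lem:spring} applies with exponent $2r$. Under both
measures it gives $\|\theta_s\|_{2r}\leq Ce^{-s}|x-x'|$. Hence, by \eqref{eq:logrho} and
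\eqref{eq:zakai}, $\|\log\rho_t\|_r\leq C|x-x'|$ under both measures.

Write $Z=Z_t^l(X)$. Then $g(x)=\oE[Z|\Y_T]$ and $g(x')=\oE[Z\rho_t|\Y_T]$. The conditional
Minkowski inequality and the bound $|1-\rho^{1/r}|^r\leq(1+\rho)|\log\rho|^r$ yield
\[
\oE\big[|g(x)^{1/r}-g(x')^{1/r}|^r\big]
\leq\oE\big[Z|1-\rho_t^{1/r}|^r\big]
\leq\E_{\Q}[|\log\rho_t|^r]+\E_{\Q'}[|\log\rho_t|^r]\leq C|x-x'|^r.
\]
Apply Kolmogorov's criterion to $g^{1/r}$, and use $\oE[g(x)]=1$.
\end{proof}

\subsection{Results for the Particle Filter}\label{app:pf}

\begin{prop}\label{prop:pf}
For $l\geq l_0$, $N\in\mathbb{N}$, $t\in\{1,\dots,T\}$ and any bounded measurable function
$f$ of the triple,
\[
\E^l\big[(\pi_t^{l,N}(f)-\pi_t^l(f))^2\big]\leq C\|f\|^2\,qT\Big(\frac VN+e^{-q}\Big).
\]
\end{prop}

\begin{proof}
Let $\|f\|\leq1$, $n=t/\tau\leq2qT$ and $\gamma=\gamma_t^l(1)$. We work under $\oP$.

\emph{Step 1: a martingale.} We start from the usual martingale for unnormalized particle
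measures \cite[Chapter 7]{delmoral}. Let $U_p$ be the $p$th \emph{block} of the coupled
process: the grid values of $X$ on $[(p-1)\tau,p\tau]$, together with $\Xi_{p\tau}$. Given
$\Y_T$, the blocks form a Markov chain with kernels $P_p$. Let
$G_p(U_p)=Z^l_{(p-1)\tau,p\tau}(X)$.

Write $U_p^1,\dots,U_p^N$ for the blocks simulated in iteration $p$. Let $\mathcal{G}_p$
be generated by $\Y_T$ and the blocks of the first $p$ iterations. Given
$\mathcal{G}_{p-1}$, the $U_p^i$ are independent, with a common law $\mu_p$. Put
$\Lambda_0=1$ and $\Lambda_p=\prod_{j\leq p}N^{-1}\sum_iG_j(U_j^i)$. By construction
$\mu_1$ is the conditional law of $U_1$, and for $p\geq2$
\begin{equation}\label{eq:onestep}
\Lambda_{p-1}\mu_p(\psi)=\Lambda_{p-2}\,\frac1N\sum_{i=1}^N(G_{p-1}P_p\psi)(U_{p-1}^i).
\end{equation}
By induction, for any $\psi\geq0$, possibly depending on the data,
\begin{equation}\label{eq:unbiased}
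\oE[\Lambda_{p-1}\mu_p(\psi)|\Y_T]=\oE[Z^l_{(p-1)\tau}(X)\psi(U_p)|\Y_T].
\end{equation}
In particular $\oE[\Lambda_{p-1}]=1$. Define
\[
F_p^f(u)=G_p(u)\,\oE[f(\Xi_t)Z^l_{p\tau,t}(X)\,|\,U_p=u,\Y_T],\qquad
M_p^f=\Lambda_{p-1}\frac1N\sum_{i=1}^NF_p^f(U_p^i),
\]
and $M_0^f=\gamma\,\pi_t^l(f)$. For fixed data, all of these quantities are bounded. By
\eqref{eq:onestep}, $\Lambda_{p-1}\mu_p(F_p^f)=M_{p-1}^f$. Hence $M^f$ is a
$(\mathcal{G}_p)$-martingale, and $\pi_t^{l,N}(f)=M_n^f/M_n^1$.

The fine path evolves autonomously, so
\[
|F_p^f(u)|\leq F_p^1(u)=G_p(u)\,g_p(x_{p\tau}),\qquad
g_p(x)=\oE[Z^l_{p\tau,t}(X)\,|\,X_{p\tau}=x,\Y_T].
\]
The function $g_p$ depends only on the increments of $Y$ after time $p\tau$. Lemma
\ref{lem:sup} applies to it after a time shift.

\emph{Step 2: stopping.} Let $\nu=n\wedge\inf\{p:M_p^1>2\gamma\}$ and
$S^f=M_\nu^f-M_0^f$. If $|S^1|\leq\gamma/2$, then $\nu=n$ and $M_n^1\geq\gamma/2$, and the
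error equals $(S^f-\pi_t^l(f)S^1)/M_n^1$. The error never exceeds $2$. In all cases,
therefore,
\begin{equation}\label{eq:ratio}
|\pi_t^{l,N}(f)-\pi_t^l(f)|\leq\min\{2,\ 4(|S^f|+|S^1|)/\gamma\}.
\end{equation}

For $z\in\mathbb{Z}^d$, let $\mathsf{A}_{p,z}$ be the set of blocks whose fine path starts
in $z+[0,1)^d$ and stays within distance $c_1$ of its starting point. Let $\mathsf{A}_p$
be the union of these sets over $z\in\mathsf{S}^+_{(p-1)\tau}$. Since $\tau\leq1/q$,
\eqref{eq:expmart} and Lemma \ref{lem:transfer} provide a $c_1$, depending only on the
model constants, such that
\begin{equation}\label{eq:badblock}
\PP^l(U_p\notin\mathsf{A}_p)\leq Ce^{-q}.
\end{equation}
Write $S^f=S_{\rm in}+S_{\rm out}$, where
\[
S_{\rm in}=\sum_{p=1}^n\I_{\{p\leq\nu\}}\Lambda_{p-1}
\Big(\frac1N\sum_{i=1}^N(F_p^f\I_{\mathsf{A}_p})(U_p^i)-\mu_p(F_p^f\I_{\mathsf{A}_p})\Big),
\]
and $S_{\rm out}$ is the same sum with $\mathsf{A}_p^c$ in place of $\mathsf{A}_p$. By
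\eqref{eq:density} and the inequality $1\wedge(u+v)^2\leq2u^2+2|v|$,
\begin{equation}\label{eq:split}
\E^l[1\wedge(S^f/\gamma)^2]\leq2\,\oE[S_{\rm in}^2/\gamma]+2\,\oE[|S_{\rm out}|].
\end{equation}
By \eqref{eq:unbiased} and \eqref{eq:badblock},
\begin{equation}\label{eq:out}
\oE[|S_{\rm out}|]\leq2\sum_{p=1}^n\oE[\Lambda_{p-1}\mu_p(F_p^1\I_{\mathsf{A}_p^c})]
=2\sum_{p=1}^n\PP^l(U_p\notin\mathsf{A}_p)\leq Cne^{-q}.
\end{equation}
The summands of $S_{\rm in}$ are martingale differences, and $\gamma$ is
$\mathcal{G}_0$-measurable. On $\{p\leq\nu\}$ we have
$\Lambda_{p-1}\mu_p(F_p^1)=M^1_{p-1}\leq2\gamma$. Hence
\begin{equation}\label{eq:in}
\oE\Big[\frac{S_{\rm in}^2}{\gamma}\Big]
\leq\frac1N\sum_{p=1}^n\oE\Big[\I_{\{p\leq\nu\}}\frac{\Lambda_{p-1}^2}{\gamma}
\mu_p\big((F_p^1)^2\I_{\mathsf{A}_p}\big)\Big]
\leq\frac2N\sum_{p=1}^n\oE\Big[\Lambda_{p-1}
\frac{\mu_p((F_p^1)^2\I_{\mathsf{A}_p})}{\mu_p(F_p^1)}\Big].
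\end{equation}

\emph{Step 3: averaging over the future data.} Fix $p$. Let $\mathcal{H}$ be generated by
$\Y_{(p-1)\tau}$ and the blocks of the first $p-1$ iterations. Three objects are
independent under $\oP$: the $\sigma$-field $\mathcal{H}$, the increments of $Y$ on
$[(p-1)\tau,p\tau]$, and the function $g_p$. The last ratio in \eqref{eq:in} involves
$\mu_p$ only through the law of the fine path. That law is $\mathcal{H}$-measurable, as are
$\Lambda_{p-1}$ and $\mathsf{S}^+_{(p-1)\tau}$.

Let $\bar g_z$ be the supremum of $g_p$ over the ball of radius $c_1+\sqrt d$ about $z$.
This ball contains every fine path in $\mathsf{A}_{p,z}$, and $\oE[\bar g_z]\leq C$ by
Lemma \ref{lem:sup}. If $\mu_p(\mathsf{A}_{p,z})>0$, let $\vartheta_z$ be the law of the
fine path under the probability measure proportional to
$g_p(x_{p\tau})\I_{\mathsf{A}_{p,z}}\,d\mu_p$. By Jensen's inequality,
\[
\frac{\mu_p((F_p^1)^2\I_{\mathsf{A}_{p,z}})}{\mu_p(F_p^1)}
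\leq\bar g_z\,\frac{\vartheta_z(G_p^2)}{\vartheta_z(G_p)}
\leq\bar g_z\iint\frac{G_p(u)^2}{G_p(v)}\,\vartheta_z(du)\,\vartheta_z(dv).
\]
Both $\bar g_z$ and $\vartheta_z$ are determined by $\mathcal{H}$ and $g_p$. For two fixed
fine paths $u,v$ in the ball, a Gaussian integration gives
\[
\oE\Big[\frac{G_p(u)^2}{G_p(v)}\Big]
=\exp\Big\{\int_{(p-1)\tau}^{p\tau}
|h(u_{\lfloor s\rfloor_l})-h(v_{\lfloor s\rfloor_l})|^2ds\Big\}\leq C,
\]
because $h$ is Lipschitz. Integrate first over the increments of $Y$ on the block, and
then over $g_p$. Each $z\in\mathsf{S}^+_{(p-1)\tau}$ contributes at most $C$ to the
conditional expectation of the ratio given $\mathcal{H}$. There are at most $3^dV$ such
$z$, and $\oE[\Lambda_{p-1}]=1$. So \eqref{eq:in} is at most $CnV/N$.

Insert this bound and \eqref{eq:out} into \eqref{eq:split}. Using the result for $f$ and
for the constant function $1$ in \eqref{eq:ratio} completes the proof.
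\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

We prove Theorem \ref{thm:lower} by drawing $h$ at random and bounding the average MSE
from below, which is the usual averaging principle for randomized algorithms. The signal
first spreads, unobserved, over about $T^d$ cells. It then has a fair chance of crossing a
cell in which $h$ spells out a random word. The filter can locate the signal from that
word, whereas an algorithm must search for the cell that carries it.

Notation in this section is local. Limits are taken as $T\to\infty$, and are uniform over
algorithms. Let $M=(T/(\log T)^{10})^d$ and
\[
\ell=\lceil\log_2T\rceil,\quad\alpha=\frac{\ell^3}T,\quad a=\frac T{\ell^4},\quad
n=(d+2)\ell,\quad m=\ell^4,\quad w=20nm,\quad p=\frac wT.
\]
Let $\mathcal{R}$ be the event that each coordinate of $(W,B)$ changes by at most
$\ell\sqrt{1+|u-v|}$ between any two times $u,v\leq T$. A union bound over intervals with
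integer endpoints, together with \eqref{eq:expmart}, shows that $\PP(\mathcal{R})\to1$.

\emph{Step 1: the signal.} Take $b^{(i)}(x)=\mathrm{cl}(\alpha x^{(i)})$. Let
$dO_u=\alpha O_udu+dW_u$ with $O_0=0$. Let $t_1$ be the time at which each coordinate of
$O$ has variance $a^2$. Thus $e^{2\alpha t_1}=1+2\alpha a^2$ and $t_1\leq T/\ell$. Put
$t_0=t_1+2T/\ell$.

We have $1/\alpha=\ell a$. Doob's inequality for the martingale $e^{-\alpha u}O_u$ shows
that, with probability $1-o(1)$, no coordinate of $O$ leaves $[-1/\alpha,1/\alpha]$ before
$t_1$. In that case $X_{t_1}=O_{t_1}$. Also, $|O_{t_1}^{(i)}|\geq a/\ell$ for all $i$ with
probability $1-o(1)$. While $|X^{(i)}|\geq a/(2\ell)$, its drift points away from zero and
has size at least $1/(2\ell^2)$. On $\mathcal{R}$, all Brownian increments are smaller
than $a/(2\ell)$. Hence, with probability $1-o(1)$, each coordinate keeps its sign on
$[t_1,T]$, and
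\[
|X_u^{(i)}|\geq(u-t_1)/(2\ell^2)\geq1/\alpha\qquad(t_0\leq u\leq T).
\]

Let $\xi$ be the value at $t_0$ of the solution of the signal equation started from
$O_{t_1}$ at time $t_1$. Then $\xi=X_{t_0}$ with probability $1-o(1)$. The coordinates of
$\xi$ are independent and symmetric. Each has a density bounded by $1/a$. Indeed, this
holds for $O_{t_1}$, and a scalar flow with additive noise and non-decreasing drift does
not decrease distances.

Write $\xi^{(i)}=S_iw(J_i+U_i)$, with $S\in\{-1,1\}^d$, $J\in\mathbb{N}_0^d$ and
$U\in[0,1)^d$. Then $S$ is uniform and independent of $(J,U)$. The density of $J+U$ is at
most $(2w/a)^d$, so
\begin{equation}\label{eq:spread}
\varpi:=\sup_j\PP(J=j\,|\,U)\qquad\text{satisfies}\qquad\E[\varpi]\leq(2w/a)^d=o(1/M).
\end{equation}
For $u\geq t_0$, set
\[
\zeta_u^{(i)}=wU_i+u-t_0+S_i(W_u^{(i)}-W_{t_0}^{(i)}).
\]
The last terms form a Brownian motion independent of $\xi$. We have shown that, with
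probability $1-o(1)$,
\begin{equation}\label{eq:ballistic}
S_iX_u^{(i)}=wJ_i+\zeta_u^{(i)}\geq1\qquad\text{for all $i$ and all }u\in[t_0,T].
\end{equation}
On this event $\varphi(X_T)=S_1$.

\emph{Step 2: the observation function.} For a \emph{word} $v\in\{-1,1\}^n$, let $\psi_v$
be the $nm$-periodic function on $\mathbb{R}$ that equals
$v_i\min\{1,\mathrm{dist}(\cdot,m\mathbb{Z})\}$ on $[(i-1)m,im]$. Let $\psi_0=0$, and let
$\chi(y)=\min\{1,\min_i\mathrm{dist}(y^{(i)},w\mathbb{Z})\}$. A point $x$ with sign vector
$\varsigma$ and $y=(|x^{(i)}|)_i$ lies in the \emph{cell}
$(\varsigma,\lfloor y/w\rfloor)$. Let $\omega$ be a field of independent labels indexed by
$\{-1,1\}^d\times\mathbb{Z}^d$. Each label is a uniformly chosen word with probability
$p$, and is $0$ otherwise. Define
\[
h_\omega(x)=\psi_{\omega(\varsigma,\lfloor y/w\rfloor)}(y^{(1)})\,\chi(y).
\]
This function vanishes on the cell boundaries, so $\|h_\omega\|\leq1$ and
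$\|h_\omega\|_{\Lip}\leq2$.

We realize $\omega$ as follows. Take label fields $\omega'$ on
$\{-1,1\}^d\times\mathbb{Z}^d$ and $\omega^\circ$ on $\mathbb{Z}^d$, with the same label
distribution, independent of each other and of $(W,B)$. Let
$\mathsf{I}=\{\lfloor\zeta_u/w\rfloor:t_0\leq u\leq T\}$. Put
$\omega(S,J+j)=\omega^\circ(j)$ for $j\in\mathsf{I}$, and $\omega=\omega'$ elsewhere. Then
$\omega$ has the required law and is independent of $(W,B)$. Let $Y$ be the observation
generated with $h_\omega$, and define
\[
Y_u^\circ=B_u+\int_{t_0}^{u\vee t_0}
\psi_{\omega^\circ(\lfloor\zeta_s/w\rfloor)}(\zeta_s^{(1)})\,\chi(\zeta_s)\,ds.
\]
On $\mathcal{R}$, each coordinate of $X$ or $\zeta$ moves by at most $2w$ in time $w$.
Thus $p|\mathsf{I}|=\mathcal{O}(1)$ on $\mathcal{R}$, and $X$ visits
$\mathcal{O}(1+t_0/w)=o(1/p)$ cells before $t_0$. With probability $1-o(1)$, none of those
cells carries a word. Since $\psi_v$ and $\chi$ are $w$-periodic, \eqref{eq:ballistic}
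then gives
\begin{equation}\label{eq:YY}
\PP(Y=Y^\circ\text{ on }[0,T])\to1.
\end{equation}

\emph{Step 3: the algorithm cannot find the sign.} Clipping the output to $[-1,1]$ does
not increase the error, so assume $|\hat\eta|\leq1$. Run the algorithm a second time, with
the same random numbers, on the input $(Y^\circ,h_{\omega'})$. Let $\hat\eta'$ be its
output, and $\mathsf{Q}$ the set of cells that it queries. Both are measurable with
respect to the $\sigma$-field $\mathcal{K}$ generated by $\zeta$, $B$, $\omega^\circ$,
$\omega'$ and the random numbers. Given $\mathcal{K}$, the vector $S$ is uniform, and $J$
has its conditional law given $U$. In particular $\E[\hat\eta'S_1]=0$.

Let $\mathsf{Q}_1\subset\mathsf{Q}$ consist of the cells where $\omega'\neq0$, and let
$\mathsf{I}_1\subset\mathsf{I}$ consist of the indices where $\omega^\circ\neq0$. The
field $\omega'$ is independent of $Y^\circ$, so each newly queried cell carries a word with
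conditional probability $p$. Thus $\E[|\mathsf{Q}_1|]\leq pM$. Similarly,
$\E[|\mathsf{I}_1|\,|\,W,B]=p|\mathsf{I}|$.

The fields $\omega$ and $\omega'$ can differ on $\mathsf{Q}$ only if
$(S,J+j)\in\mathsf{Q}$ for some $j\in\mathsf{I}_1$, or $(S,J+j)\in\mathsf{Q}_1$ for some
$j\in\mathsf{I}$. Given $\mathcal{K}$, this has probability at most
\[
\varpi\big(M|\mathsf{I}_1|+|\mathsf{Q}_1||\mathsf{I}|\big)
=M\varpi\Big(|\mathsf{I}_1|+\frac{|\mathsf{Q}_1|}{pM}\,p|\mathsf{I}|\Big).
\]
The last bracket is bounded in probability, and $M\varpi\to0$ in probability by
\eqref{eq:spread}. So $\omega=\omega'$ on $\mathsf{Q}$ with probability $1-o(1)$. When
this holds and $Y=Y^\circ$, the two runs coincide. Hence
\begin{equation}\label{eq:blind}
\E[\hat\eta\,\eta_T(\varphi)]=\E[\hat\eta\,\varphi(X_T)]=\E[\hat\eta'S_1]+o(1)=o(1).
\end{equation}

\emph{Step 4: the filter can find the sign.} Say that a word $v$ \emph{matches} a path $y$
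if there is an integer $u\in[0,T-nm]$ such that $v_i(y_{u+im}-y_{u+(i-1)m})>0$ for all
$i\leq n$. At most $T+1$ words match a given path. Let $E_{\pm1}$ be the event that $Y$ is
matched by a word $\omega(\varsigma,j)$ with $\varsigma_1=\pm1$ and
$j\in\{0,\dots,T\}^d$. These events are determined by $(Y,\omega)$.

On cells with $\varsigma_1=-S_1$ we have $\omega=\omega'$, and $\omega'$ is independent of
$Y^\circ$. By \eqref{eq:YY} and $2^n\geq T^{d+2}$,
\begin{equation}\label{eq:false}
\PP(E_{-S_1})\leq2^d(T+1)^{d+1}2^{-n}+o(1)=o(1).
\end{equation}

Now consider the times $u_k=T/2+3wk$, for integers $0\leq k<T/(12w)$. Call $k$
\emph{central} if every coordinate of $\zeta_{u_k}$ is at distance at least $w/4$ from
$w\mathbb{Z}$. Given $U$, these coordinates are independent Gaussians of variance at least
$T/4$, and $w^2/T\to0$. So each $k$ is central with probability $2^{-d}+o(1)$, uniformly
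in $k$. The number $N_c$ of central indices satisfies $pN_c\leq1$. On $\mathcal{R}$, the
points $\lfloor\zeta_{u_k}/w\rfloor$ are distinct. Therefore $\omega^\circ$ places a word
at some central one of them with probability at least
\[
\E\big[(1-(1-p)^{N_c})\I_{\mathcal{R}}\big]\geq\tfrac12\E[pN_c\I_{\mathcal{R}}]
\geq c_d-o(1),\qquad c_d=2^{-d}/24.
\]
Suppose that this happens, with index $k$ and word $v$, and that $\mathcal{R}$ holds. On
$[u_k,u_k+3nm]$, the Brownian increments are $\mathcal{O}(\ell^{7/2})=o(m)$. So each
coordinate of $\zeta$ moves by at most $4nm\leq w/4-1$. It follows that $\zeta$ stays in
the same cell, with $\chi(\zeta)=1$. Choose an integer $u\in[u_k,u_k+nm+1]$ such that
$\zeta_{u_k}^{(1)}+u-u_k$ is within $1$ of a multiple of $nm$. For all $s\in[0,nm]$,
$\zeta^{(1)}_{u+s}-s$ is then within $o(m)$ of that multiple. Consequently
\[
Y^\circ_{u+im}-Y^\circ_{u+(i-1)m}=v_im+o(m)
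\]
uniformly in $i\leq n$, and $v$ matches $Y^\circ$. Under \eqref{eq:ballistic}, $v$ is the
label of the cell of $X_{u_k}$. The index of that cell lies in $\{0,\dots,T\}^d$, since
$|X^{(i)}_{u_k}|\leq2T$ on $\mathcal{R}$. With \eqref{eq:YY}, this gives
\begin{equation}\label{eq:true}
\PP(E_{S_1})\geq c_d-o(1).
\end{equation}

\emph{Step 5: conclusion.} Let $\Psi=\I_{E_1}-\I_{E_{-1}}$, which is a function of
$(Y,\omega)$ with $|\Psi|\leq1$. By \eqref{eq:false} and \eqref{eq:true},
\[
\E[\eta_T(\varphi)^2]^{1/2}\geq\E[\Psi\,\eta_T(\varphi)]=\E[\Psi\,\varphi(X_T)]
=\PP(E_{S_1})-\PP(E_{-S_1})+o(1)\geq c_d-o(1).
\]
Together with \eqref{eq:blind}, this yields
$\E[(\hat\eta-\eta_T(\varphi))^2]\geq c_d^2-o(1)$, where the expectation includes
$\omega$. For large $T$, some realization $h_\omega$ therefore has MSE at least
$c=c_d^2/2$. \qed

\end{document}
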